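# A DENJOY–YOUNG–SAKS THEOREM FOR SET-VALUED MAPPINGS AND ITS CONVERSE, WITH APPLICATIONS IN NONCONVEX SET OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Huang and Wen defined Dini directional derivatives of set-valued mappings through a signed scalarization function, and proved their existence and sublinearity under cone convexity. We determine what remains true for an arbitrary mapping with nonempty cone-bounded values on a separable Banach space. Outside a negligible set, its upper and lower derivatives $p$ and $q$, taken in the Hadamard sense, satisfy $p>-\infty$ and, whenever $p(v)$ is finite,
$$p(u+v)\le p(u)+p(v),\qquad q(u+v)\le q(u)+p(v).$$
On $\mathbb R^n$ there is no further relation between $p$ and $q$. Every pair satisfying these inequalities and the obvious normalization, homogeneity and semicontinuity conditions is realized almost everywhere, in all nonzero directions, by a continuous mapping whose values are planar convex compact sets. As an application, we consider nonconvex finite-dimensional set optimization problems with cone-compact values. For almost every linear perturbation, at almost every feasible point of calmness, nonnegativity of the Dini derivative is equivalent to local minimality and to a multiplier rule.

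**Keywords.** Denjoy–Young–Saks theorem; Dini directional derivative; Optimality condition; Oriented distance function; Set optimization problem.

## 1. INTRODUCTION

In set optimization, decisions are compared through an order relation between their image sets [1]. Sets have no canonical difference, so there are several competing first-order theories, based for instance on residuation [2], coderivatives [3] and scalarization [5, 6]. Ha [5] extended the oriented distance of Hiriart-Urruty [4] to a function $h_K(A,B)$ of two sets. Han, Huang and Wen [7] analyzed its negative values, which measure strict improvement, and defined the Dini derivatives of a mapping $F$ by the quotients $h_K(F(x+tu),F(x))/t$. For $K$-convex $F$ with $K$-bounded values, they proved that the derivative exists and is sublinear in $u$. They also showed that it characterizes weak minimality at points with $K$-compact value.

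The definition in [7] needs no convexity, but these results all rest on the monotonicity of convex difference quotients. The first aim of this paper is to find the laws obeyed by the derivatives of an arbitrary mapping.

For real functions the answer is the Denjoy–Young–Saks theorem [8]. Haslam-Jones [9] and Ward [10] extended it to the plane, and Zajíček [11] to separable Banach spaces. These extensions use derivatives in the Hadamard sense. Ioffe [12] studied the typical convexity of the upper derivative, and cone-monotone functions were treated in [13]. For mappings into metric spaces, the closest results are the theorem of Kirchheim [14] and its pointwise Lipschitz version [15], which concern symmetric nonnegative distances. An order-theoretic counterpart in one variable is the causal speed of a path [17]. Daniilidis and Quincampoix [18] obtained Rademacher theorems for graphical derivatives of special classes of Lipschitz convex-valued mappings.

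We assume only that the domain is a separable Banach space and that the values are nonempty and $K$-bounded. No continuity or measurability is required. Theorem 3.1 establishes, outside a negligible set, the inequalities in the abstract and a one-sided criterion for the existence of the Dini derivative. Stepanov and Lebesgue theorems for set-valued mappings follow.

The second aim is to show that these inequalities are the complete answer on $\mathbb R^n$ (Theorem 4.1). The scalar theorem allows only four patterns, whereas here many more occur. For example, a continuous convex-valued mapping can have upper derivative $|u|$ and lower derivative $-|u|$ almost everywhere.

The third aim is to obtain necessary and sufficient optimality conditions without convexity. Theorem 5.1 does this for finite-dimensional problems with $K$-compact values, for almost every linear perturbation and at almost every feasible point of calmness. Such a statement is meaningful because solution sets in set optimization can have positive volume.

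Section 2 contains notation and lemmas. Sections 3 and 4 prove the Denjoy–Young–Saks theorem and its converse. Section 5 treats optimality conditions, and Section 6 concludes.

## 2. PRELIMINARIES

Let $X$ be a nonzero separable Banach space and $Y$ a nonzero normed space with closed unit ball $B_Y$. Let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior. We write $A\le^l B$ if $B\subseteq A+K$, and $A\ll^l B$ if $B\subseteq A+\operatorname{int}K$. A set is $K$-bounded if it lies in $tB_Y+K$ for some $t>0$. It is $K$-compact if each of its covers by sets $U+K$, with $U$ open, has a finite subcover.

The oriented distance $\Delta(y)=d(y,-K)-d(y,Y\setminus(-K))$ is sublinear and 1-Lipschitz. It is negative on $-\operatorname{int}K$, zero on $-\partial K$, and positive elsewhere. Following [5], put
$$h_K(A,B)=\sup_{b\in B}\inf_{a\in A}\Delta(a-b).$$
Then
$$A\le^l B\ \Rightarrow\ h_K(A,B)\le0,\qquad h_K(A,B)<0\ \Rightarrow\ A\ll^l B.\tag{2.1}$$

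Throughout, $F:X\rightrightarrows Y$ has nonempty $K$-bounded values, and
$$h(y,x)=h_K(F(y),F(x)),\qquad \varphi_z(x)=\inf_{a\in F(x)}\Delta(a-z).$$
Both quantities are finite by $K$-boundedness.

**Lemma 2.1.** *For every dense set $Z\subseteq Y$,*
$$h(y,x)=\sup_{z\in Z}\,[\varphi_z(y)-\varphi_z(x)].\tag{2.2}$$
*In particular, $h(x,x)=0$ and $h(x'',x)\le h(x'',x')+h(x',x)$.*

*Proof.* For $b\in F(x)$ we have $\varphi_z(y)\le\varphi_b(y)+\Delta(b-z)\le h(y,x)+\Delta(b-z)$. Taking the infimum over $b$ gives $\varphi_z(y)-\varphi_z(x)\le h(y,x)$. Conversely, $\varphi_b(x)\le0$ for $b\in F(x)$, so $\varphi_b(y)\le\varphi_b(y)-\varphi_b(x)$. This proves (2.2) for $Z=Y$. The general case follows by continuity in $z$. □

**Definition 2.1.** The Dini directional derivative [7] is $F'(x,u)=\lim_{t\downarrow0}h(x+tu,x)/t$, when this limit exists. The upper, lower and backward upper derivatives in the Hadamard sense are
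$$F^+(x,u)=\limsup_{t\downarrow0,\,v\to u}\frac{h(x+tv,x)}t,\qquad F^-(x,u)=\liminf_{t\downarrow0,\,v\to u}\frac{h(x+tv,x)}t,$$
$$F_*(x,u)=\limsup_{t\downarrow0,\,v\to u}\frac{h(x,x-tv)}t.$$
We put $C(x)=\{u:F^+(x,u)<+\infty\}$ and $C_*(x)=\{u:F_*(x,u)<+\infty\}$.

These functions are positively homogeneous in $u$, where only factors $\lambda>0$ are considered. Moreover, $F^+(x,\cdot)$ is upper semicontinuous, $F^-(x,\cdot)$ is lower semicontinuous, and $F^-(x,0)\le0\le F^+(x,0)$. If $F$ is locally Lipschitz, or if $X=\mathbb R$ and $u\ne0$, then $F^+$ and $F^-$ are the upper and lower derivatives of [7].

**Definition 2.2.** [11, 19] Let $u\ne0$ and $\varepsilon>0$. A mapping $\gamma:\mathbb R\to X$ is a $(u,\varepsilon)$-*curve* if $s\mapsto\gamma(s)-su$ is $\varepsilon$-Lipschitz. A set is *negligible* if it is covered by countably many Borel sets $N_i$, each admitting a pair $(u_i,\varepsilon_i)$ such that $\gamma^{-1}(N_i)$ is Lebesgue null for every $(u_i,\varepsilon_i)$-curve $\gamma$.

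These sets form the $\sigma$-ideal $\widetilde{\mathcal C}$ of Preiss and Zajíček. They are contained in Aronszajn null sets, and in $\mathbb R^n$ they are Lebesgue null. The words "almost every" always refer to Lebesgue measure.

We call $x\in E$ a *full point* of $E\subseteq X$ if, for every $u\in X$ and every sequence $t_i\downarrow0$, there are $u_i\to u$ with $x+t_iu_i\in E$. The next lemma is the known smallness of directionally porous sets [19].

**Lemma 2.2.** *For any $E\subseteq X$, the points of $E$ that are not full form a negligible set.*

*Proof.* Such points lie in the Borel sets
$$\{x\in\operatorname{cl}E:\ \limsup_{t\downarrow0}d(x+tu,E)/t>\varepsilon\},$$
where $u\neq0$ runs through a countable dense set and $\varepsilon>0$ is rational. If a $(u,\varepsilon)$-curve $\gamma$ meets this set at time $s$, then the nonnegative Lipschitz function $d(\gamma(\cdot),E)$ vanishes at $s$ and has positive upper right derivative there. Hence it is not differentiable at $s$, and such times form a null set. □

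**Lemma 2.3.** [11, Theorem 5.3] *Let $f:X\to\mathbb R$ be arbitrary, and define $f^\pm$ as in Definition 2.1 with $h(y,x)=f(y)-f(x)$. The following holds outside a negligible set. If $f^+(x,\cdot)\not\equiv+\infty$, then $f^+(x,\cdot)\in X^*$. If also $f^-(x,\cdot)\not\equiv-\infty$, then $f$ is Hadamard differentiable at $x$.*

Consider nonnegative real functions $\mu$ of the nondegenerate compact subintervals of an open interval. Such a function is *superadditive* if $\mu[a,b]+\mu[b,c]\le\mu[a,c]$. Let $\overline\mu(s)$ and $\underline\mu(s)$ be the upper and lower limits of $\mu(I)/|I|$ as $I\ni s$ shrinks to $s$. Part (i) below is classical.

**Lemma 2.4.** *Let $\mu,\mu_1,\mu_2,\dots$ be superadditive, and let $\mu_0=\inf_{k\ge1}\mu_k$. Then, almost everywhere,*

*(i) $\underline\mu=\overline\mu<+\infty$;*

*(ii) $\underline{\mu_0}=\overline{\mu_0}=\inf_{k\ge1}\overline{\mu_k}$.*

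*Proof.* Suppose that $\overline\mu>b>0$ on a set $A$. The Vitali covering theorem and superadditivity give
$$\mu(I)\ge b\,|A\cap I|\quad\text{for every }I,\tag{2.3}$$
where $|\cdot|$ denotes outer measure. By the density theorem, $\underline\mu\ge b$ almost everywhere on $A$. Taking all rational $b$ proves the equality in (i). Letting $b\to\infty$ in (2.3) proves finiteness.

If $A=\{\inf_{k\geq1}\overline{\mu_k}>b\}$, then (2.3) holds for each $\mu_k$ with $k\geq1$, and hence for $\mu_0$. Thus $\underline{\mu_0}\ge b$ almost everywhere on $A$. Since $\mu_0\le\mu_k$, this proves (ii). □

## 3. DINI DIRECTIONAL DERIVATIVES OF ARBITRARY SET-VALUED MAPPINGS

In this section, we reduce the behavior of $h$ to that of its negative values. Near a direction in which $F^+$ is finite, $h$ becomes nonpositive after a linear term is subtracted. We then replace it by a superadditive Borel function.

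For a nonempty open convex cone $C\subseteq X$ with $0\notin C$, write $x\prec y$ if $y-x\in C$.

**Lemma 3.1.** *Let $U\subseteq X$ be open. Let $m_1,m_2,\dots$ be nonnegative real Borel functions on $\{(x,y)\in U^2:x\prec y\}$ such that*
$$m_k(x,y)+m_k(y,z)\le m_k(x,z)\quad\text{for }x\prec y\prec z,$$
*and let $m_0=\inf_{k\ge1}m_k$. For all $x\in U$ outside a negligible set, all $u\in C$ and all $k\ge0$, the finite limit*
$$m_k'(x;u)=\lim_{s,t\ge0,\ 0<s+t\to0}\frac{m_k(x-su,x+tu)}{s+t}$$
*exists, and $m_0'(x;u)=\inf_{k\ge1}m_k'(x;u)$.*

*Proof.* The function $m_0$ is also superadditive. Every $m_k$ is nonincreasing in its first argument and nondecreasing in its second. Therefore the upper and lower limits $\overline{m_k}(x;u)$ and $\underline{m_k}(x;u)$ of the quotient can be computed with rational $s,t$, and so they are Borel in $x$.

Given $u\in C$ and $\eta\in(0,1)$, choose $\varepsilon>0$ such that
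$$(1-\eta)u\prec v\prec(1+\eta)u\quad\text{whenever }\|v-u\|\le\varepsilon.\tag{3.1}$$
By monotonicity, replacing $u$ by such a $v$ changes each upper and lower limit by a factor in $[1-\eta,1+\eta]$. It thus suffices to treat a countable dense set of directions, and hence a single $u$.

Let $\gamma$ be a $(u,\varepsilon)$-curve. Then $\mu_k[a,b]=m_k(\gamma(a),\gamma(b))$ is superadditive on each component of $\gamma^{-1}(U)$. If $\gamma(s)=x\in U$, then (3.1) gives
$$(1-\eta)\overline{m_k}(x;u)\le\overline{\mu_k}(s)\le(1+\eta)\overline{m_k}(x;u),\tag{3.2}$$
and likewise for the lower limits.

The points where the conclusion fails for $u$ lie in the Borel sets
$$\{\overline{m_k}=+\infty\},\qquad\{\underline{m_k}<a<b<\overline{m_k}\},\qquad\{\overline{m_0}<a<b<\inf_{k\ge1}\overline{m_k}\},$$
with rational $0<a<b$. Take $\eta$ such that $(1+\eta)a<(1-\eta)b$. By (3.2) and Lemma 2.4, each of these sets has a null preimage under every $(u,\varepsilon)$-curve. □

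Fix a countable base $\mathcal V$ of open balls in $X$. For $V\in\mathcal V$ and rational numbers $c$ and $\delta>0$, let $E^+(V,c,\delta)$, $E^-(V,c,\delta)$ and $E_*(V,c,\delta)$ consist of the points $x$ satisfying, respectively,
$$h(x+tv,x)\le ct,\qquad h(x+tv,x)\ge ct,\qquad h(x,x-tv)\le ct$$
for all $v\in V$ and $t\in(0,\delta)$.

If $0\notin\operatorname{cl}V$, choose $\ell_V\in X^*$ with $\ell_V\ge1$ on $V$, and put $C_V=\bigcup_{t>0}tV$. For $j\in\mathbb N$ and $B\in\mathcal V$, define
$$E(V,j,B)=\{x\in B:\ h(y,x)\le j\ell_V(y-x)\text{ for all }y\in B\cap(x+C_V)\}.$$
Suppose that $0\ne u\in C(x)$. Then $x\in E^+(V,j,\delta)$ for some $V\ni u$ with $0\notin\operatorname{cl}V$. Since $t\le\ell_V(tv)$ for $v\in V$, we obtain
$$x\in E(V,j,B)\quad\text{for every sufficiently small }B\in\mathcal V\text{ containing }x.\tag{3.3}$$

**Proposition 3.1.** *Let $E=E(V,j,B)$. For all $x\in E$ outside a negligible set and all $u\in C_V$,*
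$$F^+(x,u)=\lim_{t\downarrow0,\ v\to u,\ x+tv\in E}\frac{h(x+tv,x)}t\in\mathbb R.\tag{3.4}$$
*If $(z_k)$ is a dense sequence in $Y$, the negligible set can be chosen so that also $F^+(x,u)=\sup_k\varphi_{z_k}^+(x,u)$.*

*Proof.* Subtract $j\ell_V(y-x)$ from $h(y,x)$, and $j\ell_V$ from each $\varphi_z$. This preserves (2.2) and both assertions. With $C=C_V$, we may therefore assume that
$$h(y,x)\le0\quad\text{if }x\in E,\ y\in B,\ x\prec y.\tag{3.5}$$
For $x\prec y$ in the open set $U=B\cap(E+C)$, define
$$m(x,y)=\sup\big(\{0\}\cup\{-h(y',x'):\ x',y'\in E,\ x\prec x'\prec y'\prec y\}\big).$$
For fixed $x',y'$, the constraints on $(x,y)$ are open. Hence $m$ is lower semicontinuous, even if $h$ and $E$ are not measurable.

Let $x_0\in E$ with $x_0\prec x$ or $x_0=x$. For $x',y'$ as above, (3.5) gives
$$h(y,x_0)\le h(y,y')+h(y',x')+h(x',x_0)\le h(y',x').$$
Also $h(y,x_0)\le0$. Thus $m$ is finite, and
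$$h(y,x)\le-m(x,y)\quad\text{if }x\in E\cap U.\tag{3.6}$$
If $x'\prec y'\prec y''\prec z'$ all belong to $E$, then $h(y'',y')\le0$, so $h(z',x')\le h(z',y'')+h(y',x')$. Together with the evident monotonicity of $m$, this shows that $m$ is superadditive.

Let $x$ be a full point of $E$. Then $x\in U$. By Lemmas 2.2 and 3.1, it suffices to consider such points at which $m'(x;\cdot)$ exists and is finite on $C$. Let $v$ satisfy (3.1) and let $t>0$ be small. By (3.6),
$$h(x+tv,x)\le-m(x,x+(1-\eta)tu).$$
If $x+tv\in E$, the definition of $m$ also gives
$$h(x+tv,x)\ge-m(x-\eta tu,x+(1+\eta)tu).$$
Since $x$ is full and $\eta$ is arbitrary, (3.4) holds with value $-m'(x;u)$.

For the last assertion, let $h_k(y,x)=\varphi_{z_k}(y)-\varphi_{z_k}(x)$. Each $h_k$ satisfies the triangle inequality and (3.5). The construction above yields functions $m_k$ with $\varphi_{z_k}^+(x,u)=-m_k'(x;u)$ outside a negligible set. By (2.2) and (3.6) for the $h_k$,
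$$h(y,x)\le-\inf_km_k(x,y).$$
Lemma 3.1 now gives $F^+(x,u)\le-\inf_km_k'(x;u)=\sup_k\varphi_{z_k}^+(x,u)$. The reverse inequality follows from $h_k\le h$. □

**Definition 3.1.** A pair of positively homogeneous functions $p:X\to(-\infty,+\infty]$ and $q:X\to[-\infty,+\infty]$ is *admissible* if $p$ is upper semicontinuous, $q$ is lower semicontinuous, $q(0)\le0$, and
$$p(u+v)\le p(u)+p(v),\qquad q(u+v)\le q(u)+p(v)\tag{3.7}$$
for all $u,v\in X$ with $p(v)<+\infty$.

For such a pair, $\{p<+\infty\}$ is an open convex cone, possibly empty, on which $p$ is continuous.

**Theorem 3.1.** *Let $X$ be a separable Banach space, and let $F:X\rightrightarrows Y$ be any mapping with nonempty $K$-bounded values. For all $x$ outside a negligible set, the following statements hold.*

*(i) The pair $(F^+(x,\cdot),F^-(x,\cdot))$ is admissible.*

*(ii) For every $u\in C(x)$ and every sequence $t_i\downarrow0$, there are $u_i\to u$ such that $h(x+t_iu_i,x)/t_i\to F^+(x,u)$.*

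*(iii) If $C(x)$ and $C_*(x)$ are both nonempty, then $F_*(x,\cdot)=F^+(x,\cdot)$, and*
$$F'(x,u)=F^-(x,u)=F^+(x,u)\in\mathbb R\quad\text{for all }u\in C(x).$$

*(iv) If $Y$ is separable and a dense sequence $(z_k)$ is fixed in advance, then, for every $u\in C(x)$,*
$$F^+(x,u)=\sup_k\varphi_{z_k}^+(x,u),\qquad\text{with }\varphi_{z_k}^+(x,\cdot)\in X^*.$$

*Proof.* Discard the negligible sets supplied by Proposition 3.1. By Lemma 2.2, we may also assume that $x$ is a full point of every finite intersection of the sets $E^+$, $E^-$, $E_*$, $E(V,j,B)$ that contains it.

By (3.3) and (3.4), $F^+(x,\cdot)>-\infty$ and (ii) holds for $u\ne0$. Likewise, Proposition 3.1 and Lemma 2.3 give (iv) for $u\neq0$. If $0\in C(x)$, then $F^+(x,0)=0$ by homogeneity, and both statements are immediate at $u=0$.

(i). Let $v\in C(x)$, and let $b>F^+(x,v)$ be rational. Choose $V\ni v$ and $\delta$ with $x\in E^+(V,b,\delta)$. Given $t_i\downarrow0$ and $w_i\to u+v$, take $u_i\to u$ with $x_i=x+t_iu_i\in E^+(V,b,\delta)$. Since $w_i-u_i\to v$, for large $i$ we have
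$$h(x+t_iw_i,x)\le h(x+t_iw_i,x_i)+h(x_i,x)\le bt_i+h(x+t_iu_i,x).$$
Hence $F^+(x,u+v)\le b+F^+(x,u)$.

Next, let $c<F^-(x,u+v)$ be rational. Choose $W\ni u+v$ and $\delta'$ with $x\in E^-(W,c,\delta')$. Given $t_i\downarrow0$ and $u_i\to u$, take $v_i\to v$ such that
$$x_i=x-t_iv_i\in E^+(V,b,\delta)\cap E^-(W,c,\delta').$$
For large $i$,
$$ct_i\le h(x+t_iu_i,x_i)\le h(x+t_iu_i,x)+h(x,x_i)\le h(x+t_iu_i,x)+bt_i.$$
Thus $c\le F^-(x,u)+b$. This proves (3.7).

(iii). Let $u\in C(x)$ and $w\in C_*(x)$, and let $c>F^+(x,u)$ be rational. Choose $V\ni u$, $W\ni w$, $b>0$ and $\delta$ such that $x\in E^+(V,c,\delta)\cap E_*(W,b,\delta)$. Let $\varepsilon>0$ be small, $t_i\downarrow0$ and $u_i\to u$. Take $x_i=x-t_iv_i$ in this intersection with $v_i\to u-\varepsilon w\in V$. Since $(u_i-v_i)/\varepsilon\to w$, for large $i$ we have
$$h(x,x-t_iu_i)\le h(x,x_i)+h(x_i,x-t_iu_i)\le(c+b\varepsilon)t_i.$$
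Therefore $F_*\le F^+$ at $x$. For the opposite inequality, exchange the roles of $E^+$ and $E_*$, take $x_i=x+t_iv_i$, and use $h(x+t_iu_i,x)\le h(x+t_iu_i,x_i)+h(x_i,x)$.

Now let $0\ne u\in C(x)$, and choose $E=E(V,j,B)$ as in (3.3). Take $x_i=x+t_iv_i\in E\cap E_*(W,b,\delta)$ with $v_i\to u+\varepsilon w\in V$. For large $i$,
$$h(x_i,x)\le h(x_i,x+t_iu_i)+h(x+t_iu_i,x)\le b\varepsilon t_i+h(x+t_iu_i,x).$$
By (3.4), $F^+(x,u+\varepsilon w)\le b\varepsilon+F^-(x,u)$. Letting $\varepsilon\downarrow0$ and using continuity on $C(x)$, we obtain $F^+(x,u)=F^-(x,u)$. Finally, (3.7) gives $F^-(x,u)\le F^-(x,0)+F^+(x,u)$. Hence $F^-(x,0)=0$, which settles the case $0\in C(x)$. □

We call $F$ *calm* at $x$ if there is $L$ such that $\max\{h(y,x),h(x,y)\}\le L\|y-x\|$ for $y$ near $x$. In that case $C(x)=C_*(x)=X$, and we obtain a Stepanov theorem.

**Corollary 3.1.** *At every point of calmness outside a negligible set, $F'(x,\cdot)$ exists on $X$ and is continuous and sublinear.*

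By (2.1), we also obtain a Lebesgue theorem. Only nonpositive values of $h_K$ enter its conclusion.

**Corollary 3.2.** *Let $C\subseteq X$ be a nonempty open convex cone, and suppose that $F(y)\le^lF(x)$ whenever $y-x\in C$. Outside a negligible set, $F'(x,\cdot)$ exists and is finite and sublinear on $C$.*

**Remark 3.1.** These results are local. Thus Corollary 3.2 applies to the perturbation mapping
$$F(x)=\{f(\omega):\ \omega\in\Omega,\ x-G(\omega)\in\operatorname{cl}C\}$$
of a vector optimization problem, on any open set where its values are nonempty and $K$-bounded. Nothing else is required of $\Omega$, $f$ and $G$.

**Remark 3.2.** The proof of (i)–(iii) uses only that $h$ is real-valued, vanishes on the diagonal and satisfies the triangle inequality. Part (iv) also uses (2.2). Corollary 3.1 is the signed counterpart of [14, 15], and differentiating a distance through a supremum of scalar functions goes back to Ambrosio [16]. The use of porosity to prove subadditivity follows [12, 19].

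**Remark 3.3.** The Hadamard form is needed in (i). Let $T$ be the ternary Cantor set, and let $f$ be the characteristic function of $(T\times T)+\mathbb Q^2$. For almost every $x$, $f$ vanishes on the horizontal and vertical lines through $x$. Since $T-T=[-1,1]$, it equals 1 on a dense subset of the diagonal line through $x$. Its radial upper derivative is therefore $0$ at $(1,0)$ and $(0,1)$, but $+\infty$ at $(1,1)$.

## 4. REALIZATION OF ALL ADMISSIBLE PAIRS

In this section, $X=\mathbb R^n$ has the Euclidean norm $|\cdot|$, $Y=\mathbb R^2$ has the maximum norm, and $K=\mathbb R^2_+$. Then $\Delta(y)=\max\{y_1,y_2\}$.

**Lemma 4.1.** *Let $\alpha_k:\mathbb R^n\to\mathbb R$, $k\ge0$, be continuous, with $|\alpha_k-\alpha_0|\le4^{-k}/100$. There is a Hausdorff continuous mapping $F$ with nonempty convex compact values such that*
$$h(y,x)=\sup_{k\ge0}\,[\alpha_k(y)-\alpha_k(x)].$$

*Proof.* Put $a(0,x)=\alpha_0(x)$ and $a(2^{-k},x)=4^{-k-1}+\alpha_k(x)$ for $k\ge1$, and interpolate linearly. The slope on $[2^{-k-1},2^{-k}]$ lies between $0.35\cdot2^{-k}$ and $0.4\cdot2^{-k}$. Hence $a(\cdot,x)$ is convex and 1-Lipschitz on $[0,1/2]$. Let
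$$\Gamma(x)=\{(a(s,x)+s,\ a(s,x)-s):0\le s\le1/2\},\qquad F(x)=\operatorname{co}\Gamma(x).$$
Since $a$ is jointly continuous, $F$ is Hausdorff continuous. By convexity, $F(x)+K=\Gamma(x)+K$. Consequently,
$$h(y,x)=\sup_s\inf_{s'}\big[a(s',y)-a(s,x)+|s-s'|\big]=\sup_s\,[a(s,y)-a(s,x)].$$
The last supremum can be taken over the interpolation nodes. □

**Theorem 4.1.** *For every admissible pair $(p,q)$ on $\mathbb R^n$, there is a Hausdorff continuous mapping $F:\mathbb R^n\rightrightarrows\mathbb R^2$ with nonempty convex compact values such that, for almost every $x$,*
$$F^+(x,u)=p(u)\quad\text{and}\quad F^-(x,u)=q(u)\qquad\text{for all }u\ne0.$$

*Proof.* We construct functions $\alpha_k$ whose slopes produce $p$. On tiny balls, all but one of them are lowered sharply, and the remaining one produces $q$.

*Step 1. Reductions.* Let $C=\{p<+\infty\}$ and $P=\{\xi:\langle\xi,\cdot\rangle\le p\}$, and let $\sigma$ be the support function of $P$. If $C=\emptyset$, then $P=\mathbb R^n$. Otherwise $P\neq\emptyset$ and $\sigma$ is the closure of the convex function $p$ [21, Corollary 13.2.1]. In both cases, $\sigma=p$ on $C$ and $\sigma=+\infty$ outside $\operatorname{cl}C\cup\{0\}$. Hence $p$ is the upper semicontinuous envelope of $\sigma$.

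By (3.7) and the lower semicontinuity of $q$,
$$q(u+v)\le q(u)+\sigma(v)\quad\text{if }\sigma(v)<+\infty.\tag{4.1}$$
In particular, $q\le\sigma$.

Adding one linear function to all the $\alpha_k$ adds it to $F^+$ and $F^-$. We may thus assume that $0$ is in the relative interior of $P$. After a rotation, $\operatorname{span}P=\mathbb R^d\times\{0\}$. If $\pi$ is the orthogonal projection onto this space, then $\sigma(v)=\sigma(\pi v)\ge c|\pi v|$ for some $c\in(0,1]$.

Let $\mathcal L$ be the class of Lipschitz functions $\psi$ with $\psi(y)-\psi(x)\le\sigma(y-x)$ for all $x,y$. It is stable under finite maxima and minima, translations, and the rescalings $r\psi(\cdot/r)$. Its members depend only on $\pi x$. By subdividing segments, it suffices to check the defining inequality locally.

Let $\psi\in\mathcal L$ be $M$-Lipschitz with $M\ge1$. We claim that, on any given ball, $\psi$ agrees with an $M$-Lipschitz $T\mathbb Z^n$-periodic member of $\mathcal L$, for every large integer $T$. Indeed, let $\theta(x)=\max\{H-c|\pi x|,0\}$, with $H$ so large that $\theta\ge|\psi|$ on the ball. For $T>2H/c$, sum the translates of $\max\{-\theta,\min\{\psi,\theta\}\}$ by $T\mathbb Z^d\times\{0\}$. Their supports are separated, so the sum has the required properties.

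*Step 2. Approximation of $q$.* For integers $j\ge n+10$, put
$$q_j(w)=\inf_{w'}\big[\max\{q(w'),-j\}+j^4|w-w'|\big].$$
This function is finite and $j^4$-Lipschitz, with $q_j\le\max\{q,-j\}$ and $-j\le q_j(0)\le0$. Since $\sigma\ge0$, it inherits (4.1). Hence $x\mapsto-q_j(-x)$ belongs to $\mathcal L$. Moreover,
$$\liminf\frac{q_j(\tau w)}\tau\ge q(u)\qquad\text{as }j\to\infty,\ w\to u,\ \tau\ge j^{-2}/2.\tag{4.2}$$
To see this, suppose that $q_j(\tau w)<b\tau$ along a sequence, where $b\in\mathbb R$. Then there are $w'$ with
$$\max\{\tau q(w'),-j\}+j^4\tau|w-w'|<b\tau.$$
Thus $q(w')<b$ and $|w-w'|\le(|b|+2j^3)/j^4\to0$. Lower semicontinuity gives $q(u)\le b$.

*Step 3. Construction.* Choose a dense sequence $(\xi_j)_{j\geq n+10}$ in $P$ with $|\xi_j|\le j$. Step 1 provides $j^4$-Lipschitz functions $\gamma_j,\lambda_j\in\mathcal L$, with a common integer period $T_j$, such that
$$\gamma_j(x)=-q_j(-x),\qquad\lambda_j(x)=\langle\xi_j,x\rangle\qquad\text{for }|x|\le2j^6.$$
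Let $Z_j$ consist of the points of $j^{-5}\mathbb Z^n$ with at least one integer coordinate. Let $\chi$ equal one minus the Cantor function on $[0,1]$, and zero on $[1,\infty)$.

With each class $z+T_j\mathbb Z^n\subseteq Z_j$ we associate two indices $k$, said to be of level $j$. The scale $r_j\in(0,1]$ will be chosen below. For the first index, put
$$\psi_k(x)=r_j\gamma_j(x/r_j-z),\qquad\beta_k(x)=\chi\big(j^7d(x/r_j,\ z+T_j\mathbb Z^n)\big).$$
For the second, put $\psi_k(x)=r_j\lambda_j(x/r_j-z)$ and $\beta_k=0$. The set $I_j$ of indices of level $j$ is finite and does not depend on the scales. Number all indices by $k=1,2,\dots$, level by level.

Choose the scales successively so small that, for $k\in I_i$,
$$2\|\psi_k\|_\infty+i^5r_i\le4^{-k}/100,\qquad 2\|\psi_k\|_\infty+i^5r_i\le2^{-i}j^{-3}r_j\quad(j<i).\tag{4.3}$$
Put $\psi_0=0$ and
$$b_j=j^5r_j\sum_{k\in I_j}\beta_k,\qquad\alpha_0=-\sum_jb_j,$$
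$$\alpha_k=\alpha_0+\psi_k+(j^5+q_j(0))\,r_j\beta_k\qquad(k\in I_j).$$
The functions $\beta_k$ of one level have disjoint supports. Thus $0\le b_j\le j^5r_j$, and the last term of $\alpha_k$ lies between $0$ and $b_j$. By (4.3), Lemma 4.1 applies and yields $F$.

*Step 4. The upper derivative.* Let $G_J$ consist of the points $x$ such that, for all $j\ge J$, each coordinate of $x/r_j$ is at distance at least $j^{-2}$ from $\mathbb Z$. Since $\sum j^{-2}<\infty$, almost every point belongs to some $G_J$. By Lemma 2.2, almost every $x$ is a full point of some $G_J$. In addition, for almost every $x$, each $\beta_k$ is constant near $x$. Fix such $x$ and $J$.

For $y$ near $x$, the $\beta_k$ of levels below $J$ cancel from all increments. Those of levels at least $J$ vanish on $G_J$. Writing $\Sigma(y)=\sup_{k\geq0}[\psi_k(y)-\psi_k(x)]$, we obtain
$$\Sigma(y)-\sum_{j\ge J}b_j(y)\le h(y,x)\le\Sigma(y)\le\sigma(y-x).\tag{4.4}$$
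For each $j$, one of the functions built from $\lambda_j$ is affine near $x$ with gradient $\xi_j$. Therefore
$$\liminf_{t\downarrow0,\,w\to u}\Sigma(x+tw)/t\ge\sigma(u).\tag{4.5}$$
By (4.4), $F^+(x,\cdot)\le p$. Applying (4.4) and (4.5) along $G_J$ gives $F^+(x,\cdot)\ge\sigma$. Upper semicontinuity now yields $F^+(x,\cdot)=p$.

*Step 5. The lower derivative.* Let $|u|=1$. Some coordinate of $u$ has modulus at least $1/\sqrt n$. Hence $x/r_j+\tau_ju$ has an integer coordinate for some $\tau_j\in[1,1+\sqrt n]$. Choose $z_j\in Z_j$ so that $w_j=z_j-x/r_j$ satisfies $|w_j-\tau_ju|\le\sqrt n\,j^{-5}$, and put $y_j=x+r_jw_j$.

Let $j$ be large, and let $k$ be the first index associated with $z_j$. Then $\beta_k(y_j)=1$, so
$$\alpha_k(y_j)-\alpha_k(x)\le r_jq_j(w_j)\le r_j\big(\max\{\tau_jq(u),-j\}+\sqrt n/j\big).$$
For every other index $k'\geq0$, the term $-b_j(y_j)=-j^5r_j$ is not compensated. Using the Lipschitz bound for levels at most $j$, and (4.3) for higher levels, we get
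$$\alpha_{k'}(y_j)-\alpha_{k'}(x)\le r_j\big(j^4|w_j|+1-j^5\big).$$
Dividing by $r_j\tau_j$ and letting $j\to\infty$ proves $F^-(x,u)\le q(u)$.

Conversely, let $y=x+tw$ along a sequence with $t\downarrow0$, $|w|=1$ and $w\to u$. If some $b_j(y)$ with $j\ge J$ is positive, take the least such $j$ and a point $z\in Z_j$ with $|y/r_j-z|<j^{-7}$. Since $x\in G_J$, we have $t/r_j\ge j^{-2}/2$. Hence $j\to\infty$, and
$$\sum_{i>j}b_i(y)\le j^{-3}r_j=o(t).$$
After passing to a subsequence, one of two cases occurs.

Case 1. There is no such $j$, or $t\ge j^6r_j$. Then $\sum_{i\ge J}b_i(y)=o(t)$. By (4.4) and (4.5), $\liminf h(y,x)/t\ge\sigma(u)\ge q(u)$.

Case 2. $t<j^6r_j$. Then $|x/r_j-z|\le2j^6$. The first index $k$ associated with $z$ satisfies
$$\begin{aligned}\alpha_k(y)-\alpha_k(x)&\ge r_j\big[q_j(z-x/r_j)-q_j(z-y/r_j)+q_j(0)\big]-j^{-3}r_j\\&\ge r_jq_j(tw/r_j)-3j^{-3}r_j.\end{aligned}$$
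By (4.2) with $\tau=t/r_j$, again $\liminf h(y,x)/t\ge q(u)$.

Thus $F^-(x,u)=q(u)$, and homogeneity completes the proof. □

**Remark 4.1.** The pair $p(u)=|u|$, $q(u)=-|u|$ is admissible. So is the pair of convex indicator functions of a nonempty open convex cone $C\ne\mathbb R^n$ and of its closure. By Lemma 2.3, neither pair can occur on a set of positive measure for a real function. The first example also shows that the assumption $C_*(x)\ne\emptyset$ cannot be omitted from Theorem 3.1 (iii), even when $F^+$ and $F^-$ are both finite.

## 5. APPLICATIONS IN NONCONVEX SET OPTIMIZATION PROBLEMS

In this section, $X=\mathbb R^n$, $Y$ is finite-dimensional, and $F$ has nonempty $K$-compact values. Fix $e\in\operatorname{int}K$ with $\|e\|=1$, and let $D\subseteq\mathbb R^n$ be arbitrary. In the spirit of generic optimality conditions [20], consider
$$(\mathrm{SOP}_v)\qquad\min\ F_v(x):=F(x)-\langle v,x\rangle e\quad\text{subject to }x\in D.$$
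A point $x\in D$ is a *local $l$-minimal solution* if, for $y\in D$ near $x$, $F_v(y)\le^lF_v(x)$ implies $F_v(x)\le^lF_v(y)$. Local weak $l$-minimal solutions are defined in the same way with $\ll^l$.

Let $\operatorname{epi}F=\{(x,a):a\in F(x)+K\}$. We write $\xi\in\widehat D^*F(x,a)(f)$ if $(\xi,-f)$ is a Fréchet normal to this set at $(x,a)$, that is,
$$\langle\xi,x'-x\rangle-f(a'-a)\le o(|x'-x|+\|a'-a\|)\quad\text{for }(x',a')\in\operatorname{epi}F.$$
Let $\operatorname{WMin}F(x)$ be the set of $a\in F(x)$ with $(a-\operatorname{int}K)\cap F(x)=\emptyset$, and put
$$M(x)=\bigcup\{\widehat D^*F(x,a)(f):\ a\in\operatorname{WMin}F(x),\ f\in Y^*,\ f\ge0\text{ on }K,\ f(e)=1\}.$$

**Theorem 5.1.** *Under the assumptions of this section, let $S$ be the set of points at which $F$ is calm. For almost every $v\in\mathbb R^n$ and then almost every $x\in S\cap D$, the derivative $F_v'(x,\cdot)$ exists and the following statements are equivalent:*

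*(i) $x$ is a local weak $l$-minimal solution of $(\mathrm{SOP}_v)$;*

*(ii) $x$ is a local $l$-minimal solution of $(\mathrm{SOP}_v)$;*

*(iii) $h_K(F_v(y),F_v(x))\ge c|y-x|$ for some $c>0$ and all $y$ near $x$;*

*(iv) $F_v'(x,u)\ge0$ for all $u$;*

*(v) $F_v'(x,u)>0$ for all $u\ne0$;*

*(vi) $v\in\operatorname{co}M(x)$.*

*Proof.* Let $\Psi(y)=\min\{t:y\in te-K\}$ be the Gerstewitz function [22]. Define
$$\phi(x,z)=\min_{a\in F(x)}\Psi(a-z),\qquad g(y,x)=\sup_{b\in F(x)}\phi(y,b).$$
The minimum is attained by $K$-compactness. Since $\Psi$ is continuous, sublinear and nonpositive on $-K$, Lemma 2.1 holds for $g$ and $\phi$. By Remark 3.2, so does Theorem 3.1.

Put $\rho=-\Delta(-e)\in(0,1]$. For $s>0$, sublinearity gives $\rho s\le\Delta(y+se)-\Delta(y)\le s$. Since $\Delta(y-\Psi(y)e)=0$, the number $\Delta(y)$ lies between $\rho\Psi(y)$ and $\Psi(y)$. Writing $g_v(y,x)=g(y,x)-\langle v,y-x\rangle$, we conclude that
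$$h_K(F_v(y),F_v(x))\ \text{ lies between }\ \rho\,g_v(y,x)\ \text{ and }\ g_v(y,x).\tag{5.1}$$
Thus each $F_v$ is calm on $S$, and $F_v'(x,\cdot)$ exists almost everywhere on $S$ by Corollary 3.1.

The set $S$ is the union of the sets
$$S_j=\{x:\ \max\{g(y,x),g(x,y)\}\le j|y-x|\text{ whenever }|y-x|<1/j\},$$
which are closed by the triangle inequality. The function $\phi$ is pointwise Lipschitz at every point of $S\times Y$. By Lemma 2.3, it is differentiable almost everywhere there. Fubini's theorem yields a dense sequence $(z_k)$ such that, for almost every $x\in S$, $\phi$ is differentiable at all the points $(x,z_k)$.

Denote these derivatives by $(\xi_k(x),-f_k(x))$. Each $\xi_k$ is measurable, since almost everywhere on $S_j$ it agrees with the gradients of local Lipschitz extensions of $\phi(\cdot,z_k)|_{S_j}$. Let $P(x)=\operatorname{cl}\operatorname{co}\{\xi_k(x):k\geq1\}$. By Theorem 3.1 (iii), (iv) and the compactness of the unit sphere, for almost every $x\in S$,
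$$g(y,x)=\max_{\xi\in P(x)}\langle\xi,y-x\rangle+o(|y-x|).\tag{5.2}$$

We claim that, at these points,
$$\operatorname{int}P(x)\subseteq\operatorname{co}M(x)\subseteq P(x).\tag{5.3}$$
The function $\phi(x,\cdot)$ is nonincreasing along $K$, and $\phi(x,z+te)=\phi(x,z)-t$. Hence $f_k(x)$ is nonnegative on $K$ and equals 1 at $e$. Let $a$ attain the minimum defining $\phi(x,z_k)$. Then $a\in\operatorname{WMin}F(x)$, and
$$\phi(x',z_k+a'-a)\le\Psi(a-z_k)=\phi(x,z_k)\quad\text{for }(x',a')\in\operatorname{epi}F.$$
Expanding the left side to first order gives $\xi_k(x)\in M(x)$. A convex subset of $\mathbb R^n$ has the same interior as its closure, so the first inclusion follows.

For the second inclusion, let $\xi\in\widehat D^*F(x,a)(f)$ with $a\in F(x)$ and $f(e)=1$. Since $(y,a+g(y,x)e)\in\operatorname{epi}F$, we have
$$\langle\xi,y-x\rangle\le g(y,x)+o(|y-x|).$$
By (5.2), $\xi\in P(x)$. This proves (5.3).

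The relation $v\in\partial P(x)$ is equivalent to $\min_{|u|=1}\sup_k\langle\xi_k(x)-v,u\rangle=0$, so it defines a measurable set of pairs $(x,v)$. The boundary of a convex set is null. By Fubini's theorem, for almost every $v$ we have $v\notin\partial P(x)$ for almost every $x\in S$. By Lemma 2.2, we may also assume that $x$ is a full point of $D$.

Case 1. $v\in\operatorname{int}P(x)$. Then (5.1) and (5.2) give (iii), and hence (iv) and (v). By (2.1), no nearby $y\ne x$ satisfies $F_v(y)\le^lF_v(x)$, so (i) and (ii) hold. Statement (vi) follows from (5.3).

Case 2. $v\notin P(x)$. Then (vi) fails by (5.3). Choose $u$ with $\max_{\xi\in P(x)}\langle\xi-v,u\rangle<0$. By (5.1) and (5.2), $F_v'(x,u)<0$, so (iii), (iv) and (v) fail. Since $x$ is full in $D$, there are $y\in D$ arbitrarily close to $x$ with $h_K(F_v(y),F_v(x))<0$. The triangle inequality gives $h_K(F_v(x),F_v(y))>0$. By (2.1), both (i) and (ii) fail. □

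**Remark 5.1.** In the $K$-convex setting, [7, Theorems 4.2 and 4.3] show that a condition of type (v) is sufficient for $l$-minimality and that one of type (iv) characterizes weak $l$-minimality. For Lipschitz data, [3] gives a necessary condition in terms of limiting coderivatives. Those results hold at individual points. Theorem 5.1 is a generic statement, and in return it gives an equivalence with Fréchet coderivatives and without convexity.

**Remark 5.2.** The solutions described by Theorem 5.1 need not form a null set. Indeed,
$$\int_{\mathbb R^n}\operatorname{vol}\{x\in S:v\in\operatorname{int}P(x)\}\,dv=\int_S\operatorname{vol}P(x)\,dx.$$
The right side vanishes for real functions, but it can be positive for mappings with only $n+1$ values in the plane. In the setting of Section 4, take $F(x)=\{(f_i(x)+s_i,f_i(x)-s_i):0\le i\le n\}$, with bounded smooth $f_i$ and widely spaced $s_i$. For $e=(1,1)$, we get $P(x)=\operatorname{co}\{\nabla f_i(x)\}$.

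**Remark 5.3.** The perturbation cannot be omitted, even for polynomial data. In the setting of Section 4, let $a(s,x)=(x-s)^3/12$ and
$$F(x)=\{(a(s,x)+s,\ a(s,x)-s):|s|\le1\},\qquad D=(-1,1).$$
On $D$ we have $h(y,x)=\max_s[a(s,y)-a(s,x)]$. Thus $F'(x,1)>0$ and $F'(x,-1)=0$ for every $x\in D$. However, $h(y,x)<0$ whenever $y<x$, so no point is a local weak $l$-minimal solution.

## 6. CONCLUSIONS

We studied the Dini directional derivatives of [7] without convexity and obtained three results. (i) On a separable Banach space, the upper and lower Hadamard derivatives of any mapping with nonempty $K$-bounded values form an admissible pair outside a negligible set. (ii) On $\mathbb R^n$, every admissible pair occurs almost everywhere, in all nonzero directions, for a continuous mapping with planar convex compact values. (iii) For finite-dimensional problems with $K$-compact values and almost every linear perturbation, the Dini condition characterizes local minimality at almost every feasible point of calmness.

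Two questions remain open here. The first is whether the realization theorem holds on infinite-dimensional spaces. The second is whether admissible pairs depending measurably on the point can also be prescribed.
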